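\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xx}{\mathbf{x}}
\DeclareMathOperator{\co}{co}

\begin{document}

\title[Monotone preferences with non-convex constraints]{Portfolio choice under monotone preferences with non-convex constraints - the interest rate and the value of observing the density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The monotone mean-variance problem is often solved through a Hamilton-Jacobi-Bellman-Isaacs equation in which one state variable is a density that the investor cannot observe. We study this method in Brownian factor markets with a terminal liability and a fixed compact set of permitted positions. Let $q$ be the ratio of the essential supremum to the essential infimum of the terminal value of the bank account. We prove that $n$ observations of the density are worth no more than multiplying the penalty parameter by $q^{n}$. For every interest rate model in our class and every non-convex constraint set, no smaller factor is valid for all assets and liabilities. It follows that the equation gives the investor's value for all assets and liabilities if and only if the constraint set is convex or the terminal value of the bank account is deterministic.
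\end{abstract}

\maketitle

\section{Introduction}

The mean-variance criterion of Markowitz \cite{Mar} can rank a payoff below another one which is smaller in every state. Maccheroni et al.\ \cite{MMRT} removed this defect by passing to the monotone mean-variance functional. It is a worst case expectation over probability measures, with a penalty which is quadratic in their density.

This functional is not time consistent. Trybu{\l}a and Zawisza \cite{TZ1,TZ2} made dynamic programming possible by adding the density process $Y$, chosen by the opponent, to the state variables. Its initial value $y$ is the weight of the penalty, that is, a measure of risk tolerance. The result is a Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation, and the strategy derived from it is a function of $Y$. In their paper on stochastic interest rates they point out that the investor cannot observe $Y$, and they eliminate it by an identity which their explicit solution satisfies \cite[Lemma 2.4 and Remark 2.5]{TZ2}. Without an explicit solution the question remains whether the HJBI equation solves the investor's problem, or only the easier problem of somebody who sees the opponent's moves.

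In this work we answer this question for Brownian factor markets, complete or not, with a terminal liability. The positions are restricted to a compact set $A$, which does not depend on wealth but is otherwise arbitrary. Thus whole lots, minimal purchases and limits on the number of assets held are allowed. The answer is governed by the bank account $B$, through the ratio
\[
q=\frac{\operatorname{ess\,sup}B_{T}}{\operatorname{ess\,inf}B_{T}}\in[1,\infty].
\]
Let $V(y)$ be the investor's minimal risk, and let $V^{\Delta}(y)$ be the minimal risk when $Y$ is disclosed at a set $\Delta$ of $n$ dates. Our main result, Theorem \ref{final}, states that for finite $q$
\[
V(q^{n}y)\leq V^{\Delta}(y)\leq V(y).
\]
It also states that for \emph{every} interest rate model satisfying the assumptions of Section \ref{sec:model} and \emph{every} non-convex $A$, no factor below $q^{n}$ works for all assets and liabilities. The solution of the HJBI equation is the limit of $V^{\Delta}$ as the dates become dense, so we get a dichotomy. With a deterministic interest rate the equation is exact for all $A$. If $B_{T}$ is random, however slightly, the equation is exact in all markets only for convex $A$. For any other $A$, no fixed multiple of the risk tolerance covers its error in all markets.

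The positive part rests on a fact of independent interest. When prices are continuous, the minimal expected value of a nonnegative convex loss is convex in initial wealth, whether or not $A$ is convex (Lemma \ref{switching}). The negative part uses assets and a liability designed for the purpose. We do not claim that the equation fails in each market with a random rate and non-convex $A$.

Section \ref{sec:model} describes the games and contains the convexity lemmas. In Section \ref{sec:pde} we connect the games with the HJBI equation by the usual viscosity methods. The main result is proved in Section \ref{sec:final}, and Section \ref{sec:vasicek} applies it to the Vasicek model.

For monotone mean-variance problems with convex cone constraints and a deterministic rate we refer to Shen and Zou \cite{SZ} and Hu, Shi and Xu \cite{HSX}. The latter paper names the random rate as an open problem. The relation to the classical criterion is studied by Strub and Li \cite{SL}, Du and Strub \cite{DS}, and \v{C}ern\'y, Ruf and Schweizer \cite{CRS}.

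Two works are closest to our question. Backhoff-Veraguas, Reppen and Tangpi \cite{BRT} study the same type of equation for optimized certainty equivalents, with a convex control set and uncontrolled volatility. Hau et al.\ \cite{Hau} show by a finite example that the analogous recursion for conditional value-at-risk in Markov decision processes can give a wrong value.

\section{General model description}\label{sec:model}

Let $(\Omega,\F,P)$ be the canonical space of a $d$-dimensional Brownian motion $(W_{s},0\leq s\leq T)$ with its augmented filtration $(\F_{s})$. The market consists of a factor $Z$ in $\R^{l}$, $k$ risky assets and a bank account:
\begin{equation}\label{model}
\left\{
\begin{aligned}
dZ_{s}&=b(s,Z_{s})ds+a(s,Z_{s})dW_{s},\\
dS_{s}&=\mu(s,Z_{s})ds+\sigma(s,Z_{s})dW_{s},\\
B_{s}&=\exp(Z^{1}_{s}).
\end{aligned}
\right.
\end{equation}
For an ordinary bank account the first row of $a$ is zero and $b^{1}(s,Z_{s})$ is the short rate, but we do not require this. The process $S^{i}$ is the discounted gain from one unit of the $i$-th asset. The unit may be a share, a contract or, as in \cite{TZ2}, a unit of money invested. At time $T$ the investor pays a liability, of either sign, whose discounted value is $L(Z_{T})$.

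We assume throughout that
\begin{itemize}
\item $b,a,\mu,\sigma$ are locally Lipschitz in $(s,z)$ and $L$ is continuous;
\item $b$ and $a$ are Lipschitz in $z$ uniformly in $s$, and $a$ is bounded;
\item $|\mu|+|\sigma|+|L|\leq Ce^{C|z|}$ for some $C$.
\end{itemize}
By an \emph{interest rate model} we mean the first equation in (\ref{model}) together with $Z_{0}$. A market is \emph{built on} a given interest rate model if it is obtained by appending any further coordinates to $W$ and $Z$ and choosing $\mu,\sigma,L$, subject to the above assumptions.

\begin{definition}
Fix a nonempty compact set $A\subset\R^{k}$. A control $\pi$ is admissible if it is predictable and takes values in $A$.
\end{definition}

For a problem started at time $t$ we use the filtration generated by the increments of $W$ after $t$. The discounted wealth and the state are
\[
X^{\pi}_{s}=x+\int_{t}^{s}\pi_{u}\cdot dS_{u},\qquad \xi^{\pi}_{s}=(X^{\pi}_{s},Z_{s}),\qquad \xi^{\pi}_{t}=\xi=(x,z).
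\]
The net terminal wealth is $g(\xi^{\pi}_{T})$, where $g(\xi)=e^{z^{1}}(x-L(z))$. We write $D=1/B_{T}$.

The letter $h$ stands for a function of the form $C(1+|x|)^{C}e^{C|z|}$, which may change from line to line. Since $a$ is bounded, Gronwall's lemma shows that $\sup_{s}|Z_{s}|$ has all exponential moments. Hence $\E_{t,\xi}\sup_{s}h(\xi^{\pi}_{s})$ is bounded by another such function, uniformly in $t$ and $\pi$. By the usual stability estimates, $\xi\mapsto g(\xi^{\pi}_{T})\in L^{2}$ is locally uniformly continuous, uniformly in $t$ and $\pi$.

\subsection*{Formulation of the problem}

The opponent chooses a nonnegative square integrable martingale $Y$ with $Y_{t}=y\geq0$. Define
\begin{equation}\label{problem}
U(t,\xi,y)=\sup_{\pi}\inf_{Y}\E_{t,\xi}\left[Y_{T}\,g(\xi^{\pi}_{T})+Y_{T}^{2}\right],\qquad V=-\frac{U}{y}\quad(y>0).
\end{equation}
If we write $Y_{T}=y\,dQ/dP$, then
\[
V=\inf_{\pi}\sup_{Q}\left\{\E^{Q}\left[-g(\xi^{\pi}_{T})\right]-y\,\E\left(\frac{dQ}{dP}\right)^{2}\right\}.
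\]
This is the criterion of \cite{TZ2}. Only equivalent measures are used there, which gives the same $V$, as one sees by mixing $Q$ with $P$. The function $V$ is decreasing in $y$, and $-V-y$ is the maximal monotone mean-variance utility with risk aversion $1/(2y)$.

Put $\ell(u)=\frac14(u^{+})^{2}$. For $y\geq0$ and all real $G,m$ we have
\begin{equation}\label{fenchel}
yG+y^{2}\geq my-\ell(m-G),
\end{equation}
with equality if $y=\frac12(m-G)^{+}$. For $G\in L^{2}$ and $y>0$ we can choose $m$ with $\E(m-G)^{+}=2y$. This gives the known formula (see \cite{CMMR})
\[
\inf_{Y}\E[Y_{T}G+Y_{T}^{2}]=\sup_{m}\{my-\E\,\ell(m-G)\},
\]
which also holds for $y=0$. We call $m$ the \emph{target}.

A star will denote the convex conjugate in the last variable, and $\co$ the largest convex minorant in that variable. Functions of $y$ are extended by $+\infty$ to $y<0$. Then
\begin{equation}\label{dual}
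U=w^{*},\qquad\text{where}\qquad w(t,\xi,m)=\inf_{\pi}\E_{t,\xi}\,\ell\left(m-g(\xi^{\pi}_{T})\right).
\end{equation}

\subsection*{The HJBI equation}

Let $\beta=(\pi\cdot\mu,b)$ and $\Sigma=\binom{\pi^{\top}\sigma}{a}$ be the drift and the volatility of $\xi^{\pi}$. For $\pi\in A$ and $\zeta\in\R^{d}$ put
\begin{align*}
\LL^{\pi}\psi&=\psi_{t}+\beta\cdot\nabla_{\xi}\psi+\tfrac12\operatorname{tr}\left(\Sigma\Sigma^{\top}\nabla^{2}_{\xi}\psi\right),\\
\LL^{\pi,\zeta}\psi&=\LL^{\pi}\psi+\zeta\cdot\Sigma^{\top}\nabla_{\xi}\psi_{y}+\tfrac12|\zeta|^{2}\psi_{yy}.
\end{align*}
The second operator corresponds to $dY=\zeta\cdot dW$. The HJBI equation is
\begin{equation}\label{isaacs}
\sup_{\pi\in A}\inf_{\zeta\in\R^{d}}\LL^{\pi,\zeta}u=0,\qquad u(T,\xi,y)=yg(\xi)+y^{2},\qquad u(t,\xi,0)=0.
\end{equation}
After the substitution $u=-yv$, $\zeta=y\eta$ and a return to undiscounted wealth, this is the min-max equation used for $v$ in \cite{TZ2}, where $A=\R$.

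\subsection*{The game with an observed density}

\begin{definition}
Let $\Delta=\{t_{1}<\dots<t_{n}\}\subset(0,T)$, $t_{0}=0$ and $t_{n+1}=T$. A $\Delta$-strategy is a family of $A$-valued maps $\pi_{j}(s,\omega,y_{1},\dots,y_{j})$, $j=0,\dots,n$, measurable for the product of the predictable and Borel $\sigma$-fields. Against $Y$ it produces the admissible control
\[
\pi_{s}=\pi_{j}(s,\omega,Y_{t_{1}},\dots,Y_{t_{j}}),\qquad s\in(t_{j},t_{j+1}].
\]
We define $U^{\Delta}$ and $V^{\Delta}$ by (\ref{problem}), with the supremum taken over $\Delta$-strategies. A game started at $t$ uses only the dates after $t$.
\end{definition}

Clearly $U^{\emptyset}=U$, and $U^{\Delta}$ increases when dates are added.

\begin{lemma}\label{estimates}
\textup{(a)} Consider two markets, or two initial states, with the same $W$ and $A$. Suppose that for every admissible $\pi$ the two net terminal wealths have $L^{2}$-norms at most $c$ and $L^{2}$-distance at most $\delta$. Then the two values of $U^{\Delta}$ differ by at most $(y+c)\delta$.

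\textup{(b)} There is a function $h$, independent of $\Delta$ and $t$, such that
\[
|U^{\Delta}-y^{2}|\leq(1+y)h\quad\text{for }y\geq0,\qquad |U^{\Delta}|\leq\sqrt{y}\,h\quad\text{for }0\leq y\leq1.
\]
\end{lemma}

\begin{proof}
The constant martingale gives a payoff of at most $y(y+c)$. If $\|Y_{T}\|_{2}>y+c$, the payoff is at least $\|Y_{T}\|_{2}(\|Y_{T}\|_{2}-c)>y(y+c)$. So the opponent may be restricted to $\|Y_{T}\|_{2}\leq y+c$. This proves (a), and the constant martingale gives the upper bounds in (b).

For the lower bounds let $G$ be the net terminal wealth. Then
\[
\E[Y_{T}G+Y_{T}^{2}]=y^{2}+y\E G+\E[(Y_{T}-y)G+(Y_{T}-y)^{2}]\geq y^{2}-yc-c^{2}/4.
\]
For small $y>0$ use (\ref{fenchel}) with $m=-y^{-1/2}$, for which $\ell(m-G)\leq yG^{4}/4$.
\end{proof}

The next lemma shows that each observation acts as a convexification in the target. A similar operation appears in games with asymmetric information, see Cardaliaguet and Rainer \cite{CR}.

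\begin{lemma}\label{recursion}
Put $U_{j}=U^{\Delta}(t_{j},\cdot)$ and $w_{j}=U_{j}^{*}$, so that $w_{n+1}=\ell(m-g)$. Let
\[
\tilde w_{j}(\xi,m)=\inf_{\pi}\E_{t_{j},\xi}\,w_{j+1}(\xi^{\pi}_{t_{j+1}},m),\qquad j=0,\dots,n.
\]
Then $U_{j}$ is continuous on $\{y\geq0\}$, $U_{j}-y^{2}$ is convex in $y$, and
\begin{equation}\label{rec}
U_{j}=\tilde w_{j}^{*},\qquad w_{j}=\co\tilde w_{j}.
\end{equation}
Moreover, for $i<j$ and every constant control $\bar\pi$,
\begin{equation}\label{two}
U_{i}(\xi,y)\leq\sup_{\pi}\E_{t_{i},\xi}\,U_{j}(\xi^{\pi}_{t_{j}},y),\qquad w_{i}(\xi,m)\leq\E_{t_{i},\xi}\,w_{j}(\xi^{\bar\pi}_{t_{j}},m).
\end{equation}
\end{lemma}

\begin{proof}
We use backward induction. By the properties of $U_{j+1}$ and Lemma \ref{estimates}, the function $w_{j+1}$ is continuous and $0\leq w_{j+1}\leq m^{2}+h$. It tends to $0$ as $m\to-\infty$. Its derivative $\partial_{m}w_{j+1}$ exists, is $\frac12$-Lipschitz in $m$, and increases from $0$ to $\infty$. Let
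\[
\tilde U_{j}(\xi,y)=\tilde w_{j}^{*}(\xi,y)=\sup_{\pi,m}\left\{my-\E_{t_{j},\xi}\,w_{j+1}(\xi^{\pi}_{t_{j+1}},m)\right\}.
\]
This function is finite for $y\geq0$ and vanishes at $y=0$. For each $\pi$ we take the conjugate of a convex function with a $\frac12$-Lipschitz derivative, so $\tilde U_{j}-y^{2}$ is convex.

The expression in braces is continuous in $(\xi,y)$. Hence countably many pairs $(\pi,m)$ give the same supremum, and an $\varepsilon$-optimal pair can be chosen as a Borel function of $(\xi_{t_{j}},Y_{t_{j}})$. Since $U_{j+1}\geq my-w_{j+1}$, this choice ensures, against every $Y$,
\[
\E[U_{j+1}(\xi_{t_{j+1}},Y_{t_{j+1}})\,|\,\F_{t_{j}}]\geq\tilde U_{j}(\xi_{t_{j}},Y_{t_{j}})-\varepsilon .
\]

Conversely, fix a $\Delta$-strategy and suppose that $Y$ is defined up to $t_{j}$. Then $\xi_{t_{j+1}}$ is already determined as a random variable. On $\{Y_{t_{j}}=0\}$ put $Y_{t_{j+1}}=0$. Elsewhere let $\bar m$ be the smallest solution of
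\[
\E[\partial_{m}w_{j+1}(\xi_{t_{j+1}},m)\,|\,\F_{t_{j}}]=Y_{t_{j}},
\]
computed with a regular conditional distribution, and put $Y_{t_{j+1}}=\partial_{m}w_{j+1}(\xi_{t_{j+1}},\bar m)$. Conditionally on $\F_{t_{j}}$ the control is admissible for the problem started at $t_{j}$ (see \cite{CTT}). Therefore
\[
\E[U_{j+1}(\xi_{t_{j+1}},Y_{t_{j+1}})\,|\,\F_{t_{j}}]=\bar mY_{t_{j}}-\E[w_{j+1}(\xi_{t_{j+1}},\bar m)\,|\,\F_{t_{j}}]\leq\tilde U_{j}(\xi_{t_{j}},Y_{t_{j}}).
\]
As $U_{j+1}\geq y^{2}/2-h$, this inequality also shows that $Y_{t_{j+1}}\in L^{2}$.

Applying both constructions on all intervals after $t_{j}$, we get $U_{j}=\tilde U_{j}$. Continuity follows from Lemma \ref{estimates} and convexity. For the first inequality in (\ref{two}) the opponent keeps $Y$ constant until $t_{j}$ and then replies as above. The second one follows from $w_{j}\leq\tilde w_{j}$ and the Markov property.
\end{proof}

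\begin{remark}
For the solution $V=Hx+Gy$ of \cite{TZ2}, in the notation of that paper, the optimal target is $U_{y}=-(Hx+2Gy)$. So Lemma 2.4 of \cite{TZ2} says that the target is never revised. By (\ref{rec}), an investor who observes $Y$ can gain only where the expected loss is not convex in the target.
\end{remark}

\subsection*{Convexity without convex constraints}

We now come to the two lemmas behind the positive part of the main result. Exchanging two processes at a meeting time is a familiar way to prove convexity; compare Hobson \cite{Hob}.

\begin{lemma}\label{switching}
Let $S$ be any continuous semimartingale and $A$ any subset of $\R^{k}$. Let $f(\omega,x)\geq0$ be measurable and convex in $x$. Put
\[
v(x)=\inf_{\pi}\E f\left(x+\int_{0}^{T}\pi_{s}\cdot dS_{s}\right),
\]
where $\pi$ runs over predictable $S$-integrable processes with values in $A$. Suppose that for one such $\pi$ the expectation is finite for all $x$. Then $v$ is convex.
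\end{lemma}

\begin{proof}
Let $c>0$. Let $X^{1}$ and $X^{2}$ be the wealth processes of two controls $\pi^{1}$ and $\pi^{2}$, started at $x-c$ and $x+c$. Put
\[
\tau=\inf\{s\leq T: X^{2}_{s}-X^{1}_{s}=c\},\qquad\inf\emptyset=\infty.
\]
Start two new processes at $x$. The first, $\tilde X^{1}$, uses $\pi^{1}$ up to $\tau$ and $\pi^{2}$ afterwards. The second, $\tilde X^{2}$, uses them in the opposite order. Both controls take values in $A$.

If $\tau\leq T$, then $\tilde X^{1}_{\tau}=X^{2}_{\tau}$ and $\tilde X^{2}_{\tau}=X^{1}_{\tau}$, so $(\tilde X^{1}_{T},\tilde X^{2}_{T})=(X^{2}_{T},X^{1}_{T})$. Otherwise $X^{2}_{T}-X^{1}_{T}>c$ by continuity. Then $\tilde X^{1}_{T}=X^{1}_{T}+c$ and $\tilde X^{2}_{T}=X^{2}_{T}-c$ lie in $[X^{1}_{T},X^{2}_{T}]$ and have the same sum as its endpoints. In both cases
\[
f(\tilde X^{1}_{T})+f(\tilde X^{2}_{T})\leq f(X^{1}_{T})+f(X^{2}_{T}).
\]
Hence $2v(x)\leq v(x-c)+v(x+c)$. Since $v$ is locally bounded, it is convex.
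\end{proof}

If $B_{T}$ is deterministic, a change of the target is the same as a change of initial wealth. In general we have the following substitute.

\begin{lemma}\label{envelope}
Let $E$ be an event on which $d_{*}\leq D\leq qd_{*}$, for constants $d_{*}>0$ and $q\geq1$. For a fixed initial time and state put
\[
w_{E}(m)=\inf_{\pi}\E\left[\one_{E}\,\ell(m-g(\xi^{\pi}_{T}))\right].
\]
Then $\co w_{E}\geq w_{E}/q$.
\end{lemma}

\begin{proof}
Write $L$ for $L(Z_{T})$ and note that
\begin{equation}\label{discounted}
\ell(m-g(\xi^{\pi}_{T}))=D^{-2}\ell(mD+L-X^{\pi}_{T}).
\end{equation}
Fix $m$. By Lemma \ref{switching} the nonnegative function
\[
v(c)=\inf_{\pi}\E\left[\one_{E}D^{-2}\ell(c+mD+L-X^{\pi}_{T})\right]
\]
is convex. Let $p$ be a subgradient of $v$ at $0$. Since $\ell$ is nondecreasing,
\begin{align*}
w_{E}(m+u)&\geq v(d_{*}u)\geq v(0)+pd_{*}u\geq v(0)/q+pd_{*}u&&\text{for }u\geq0,\\
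w_{E}(m+u)&\geq v(qd_{*}u)\geq v(qd_{*}u)/q\geq v(0)/q+pd_{*}u&&\text{for }u\leq0.
\end{align*}
So $w_{E}$ has an affine minorant whose value at $m$ is $v(0)/q=w_{E}(m)/q$.
\end{proof}

\begin{remark}\label{general}
Formula (\ref{dual}) and Lemmas \ref{estimates}(a) and \ref{envelope} do not use the Markov structure or the regularity of the coefficients. They hold whenever $S$ is continuous and the net terminal wealths are bounded in $L^{2}$.
\end{remark}

\section{Viscosity solution to the resulting equation}\label{sec:pde}

In this section we show that (\ref{isaacs}) describes the limit of the games with an observed density. Write $\xx=(t,\xi,y)$ and $H\psi=\sup_{\pi\in A}\inf_{\zeta}\LL^{\pi,\zeta}\psi$. We also regard $H$ as a function $H(\xx,p,M)$ of the point, the gradient and the Hessian. It is upper semicontinuous, and it equals $-\infty$ when $M_{yy}<0$. On $\{M_{yy}>0\}$ it is continuous, because there
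\begin{equation}\label{inner}
\inf_{\zeta}\LL^{\pi,\zeta}\psi=\LL^{\pi}\psi-\frac{|\Sigma^{\top}\nabla_{\xi}\psi_{y}|^{2}}{2\psi_{yy}}.
\end{equation}
The usual definition through semicontinuous envelopes, which is also the one in \cite{BRT}, therefore takes the following form.

\begin{definition}\label{viscosity}
Let $u$ be continuous on $[0,T]\times\R^{1+l}\times[0,\infty)$. Suppose that $u$ satisfies the two boundary conditions in (\ref{isaacs}) and that $|u-y^{2}|\leq(1+y)h$ for some $h$. We call $u$ a viscosity solution if, for every smooth $\psi$ and at every point with $0<t<T$ and $y>0$,
\begin{enumerate}
\item[(i)] $H\psi\geq0$ whenever $u-\psi$ has a local maximum there;
\item[(ii)] $H\psi\leq0$ whenever $u-\psi$ has a local minimum there and $\psi_{yy}>0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{unique}
Equation (\ref{isaacs}) has at most one viscosity solution.
\end{lemma}

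\begin{proof}
Let $u_{1},u_{2}$ be solutions, with a common function $h\geq|g|$. Put
\[
\Psi=K_{3}e^{K_{3}(T-t)}\left(x^{2K_{0}}+\exp\left\{K_{1}e^{K_{2}(T-t)}\sqrt{1+|z|^{2}}\right\}\right).
\]
By Young's inequality, $\LL^{\pi}x^{2K_{0}}\leq C(x^{2K_{0}}+e^{C|z|})$, with $C$ depending on $K_{0}$. For large $K_{2}$ the time derivative of the second term absorbs the linear growth of $b$. So if the integers $K_{0},\dots,K_{3}$ are chosen large in this order, then $\LL^{\pi}\Psi\leq0$ for $\pi\in A$, $\Psi\geq h^{2}$, and $h^{2}/\Psi\to0$ as $|\xi|\to\infty$.

For $\varepsilon\in(0,1)$ let
\[
\tilde u=(1+\varepsilon)u_{2}-\tfrac{\varepsilon}{2}y^{2}+\varepsilon\Psi+\varepsilon/t.
\]
Then $u_{1}-\tilde u\leq-\frac{\varepsilon}{2}y^{2}+3(1+y)h-\varepsilon\Psi-\varepsilon/t$. This tends to $-\infty$ when $|\xi|+y\to\infty$ or $t\to0$. The difference $u_{1}-\tilde u$ is negative for $y=0$. For $t=T$ it is less than $\frac{\varepsilon}{2}g^{2}-\varepsilon\Psi<0$.

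Suppose that it is positive somewhere. Then its maximum points form a compact subset of the open domain. Double all variables on a compact neighbourhood of this set, with the penalty $\frac{\alpha}{2}|\xx-\xx'|^{2}$. By \cite[Lemma 3.1 and Theorem 3.2]{CIL} we obtain points $\xx,\xx'$ with $\alpha|\xx-\xx'|^{2}\to0$ as $\alpha\to\infty$. We also obtain a limiting superjet $(p,M)$ of $u_{1}$ at $\xx$ and a limiting subjet $(p,M')$ of $\tilde u$ at $\xx'$, such that $p=\alpha(\xx-\xx')$ and
\[
\begin{pmatrix}M&0\\0&-M'\end{pmatrix}\leq3\alpha\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.
\]
Upper semicontinuity gives $H(\xx,p,M)\geq0$. Hence $M'_{yy}\geq M_{yy}\geq0$. The corresponding jet of $(1+\varepsilon)u_{2}$ has $yy$-entry at least $\varepsilon$, so condition (ii) applies to it. Since
\[
\LL^{\pi,\zeta}\left(-\tfrac{\varepsilon}{2}y^{2}+\varepsilon\Psi+\varepsilon/t\right)\leq-\varepsilon/T^{2},
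\]
we get $H(\xx',p,M')\leq-\varepsilon/T^{2}$.

On the other hand, the volatility of $(\xi,Y)$ is $\binom{\Sigma}{\zeta^{\top}}$, and the difference of its values at $\xx$ and $\xx'$ does not involve $\zeta$. The matrix inequality therefore gives
\[
H(\xx,p,M)\leq H(\xx',p,M')+C\alpha|\xx-\xx'|^{2}.
\]
This is a contradiction for large $\alpha$. Thus $u_{1}\leq\tilde u$. Let $\varepsilon\to0$ and then exchange $u_{1}$ and $u_{2}$.
\end{proof}

\begin{lemma}\label{limit}
Equation (\ref{isaacs}) has a viscosity solution $\hat U$. If the mesh of $\Delta\cup\{0,T\}$ tends to zero, then $U^{\Delta}-\hat U\to0$ at the grid times, locally uniformly. In particular $\hat U(0,\cdot)=\sup_{\Delta}U^{\Delta}(0,\cdot)$.
\end{lemma}

\begin{proof}
We follow the scheme of Barles and Souganidis \cite{BS}.

\emph{Compactness.} By Lemma \ref{estimates} and convexity, the functions $U_{j}$ are locally bounded and locally equicontinuous in $(\xi,y)$, uniformly in $\Delta$ and $j$. The same holds for $w_{j}$ in $(\xi,m)$, because locally only bounded $y$ matter in the conjugate.

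Let $i<j$ and $t_{j}-t_{i}\to0$. The first inequality in (\ref{two}) gives $U_{i}\leq U_{j}+o(1)$. If $y>0$ and $m$ is a subgradient of $U_{j}(\xi,\cdot)$ at $y$, the second one gives
\[
U_{i}(\xi,y)\geq my-w_{i}(\xi,m)\geq my-w_{j}(\xi,m)-o(1)=U_{j}(\xi,y)-o(1).
\]
These estimates are locally uniform on $\{y>0\}$, and small $y$ are covered by Lemma \ref{estimates}(b). Interpolate linearly between the grid times. By the Arzel\`a-Ascoli theorem and Lemma \ref{unique}, it suffices to show that every locally uniform limit $u$ satisfies (i) and (ii).

\emph{Condition (i).} Let $u-\psi$ have a strict local maximum at $\xx_{0}$, and suppose that $H\psi(\xx_{0})<0$. Since $A$ is compact, there are $\varepsilon>0$, a Borel map $\zeta(\pi)$ with finitely many values, and a small closed ball $O$ around $\xx_{0}$, such that $\LL^{\pi,\zeta(\pi)}\psi\leq-\varepsilon$ on $O$ for all $\pi\in A$.

Let $(t_{j},\xi,y)$ maximize $U^{\Delta}-\psi$ over the points of $O$ with grid times. These maximizers converge to $\xx_{0}$. Put $\delta=t_{j+1}-t_{j}$. Given $\pi$, let $dY_{s}=\zeta(\pi_{s})\cdot dW_{s}$ with $Y_{t_{j}}=y$, and stop $Y$ when $(s,\xi_{s},Y_{s})$ leaves $O$. The probability of leaving by $t_{j+1}$ is at most $C\delta^{4}$, uniformly in $\pi$. It\^o's formula, the growth bound and the Cauchy-Schwarz inequality give, for all $m$ and $\pi$,
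\[
my-\E\,w_{j+1}(\xi_{t_{j+1}},m)\leq\E\,U_{j+1}(\xi_{t_{j+1}},Y_{t_{j+1}})\leq U_{j}(\xi,y)-\varepsilon\delta+C\delta^{2}.
\]
For small $\delta$ this contradicts (\ref{rec}).

\emph{Condition (ii).} Let $u-\psi$ have a local minimum equal to zero at $\xx_{0}=(t,\xi,y)$, with $\psi_{yy}(\xx_{0})>0$. Put $m=\psi_{y}(\xx_{0})$ and take a short closed interval $I$ centred at $y$. Near $(t,\xi)$ the function
\[
\chi(t',\xi')=\max_{y'\in I}\{my'-\psi(t',\xi',y')\}
\]
is smooth, by the implicit function theorem.

The concave function $y'\mapsto my'-u(t',\xi',y')$ is strictly larger at $y$ than at the ends of $I$. This holds at $(t,\xi)$, and so also nearby. Hence its global maximum is attained in $I$. It follows that $u^{*}(\cdot,\cdot,m)\leq\chi$ near $(t,\xi)$, with equality at $(t,\xi)$.

Passing to the limit in (\ref{two}), we get $u^{*}(t,\xi,m)\leq\E_{t,\xi}\,u^{*}(s,\xi^{\pi}_{s},m)$ for $s>t$ and constant $\pi\in A$. Localizing as before and letting $s\downarrow t$, we obtain $\LL^{\pi}\chi(t,\xi)\geq0$. At this point
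\[
\chi_{t}=-\psi_{t},\qquad\nabla_{\xi}\chi=-\nabla_{\xi}\psi,\qquad\nabla^{2}_{\xi}\chi=-\nabla^{2}_{\xi}\psi+\frac{\nabla_{\xi}\psi_{y}(\nabla_{\xi}\psi_{y})^{\top}}{\psi_{yy}}.
\]
By (\ref{inner}), $\inf_{\zeta}\LL^{\pi,\zeta}\psi=-\LL^{\pi}\chi\leq0$ for every $\pi\in A$, which is (ii).

The last assertion of the lemma follows from monotonicity in $\Delta$.
\end{proof}

We write $\hat V=-\hat U/y$. This is the minimal risk according to the HJBI equation.

\section{Final solution}\label{sec:final}

Below, $V(y)$, $V^{\Delta}(y)$ and $\hat V(y)$ denote the values at time $0$ and state $(x,Z_{0})$. Recall that $q=\operatorname{ess\,sup}B_{T}/\operatorname{ess\,inf}B_{T}$ depends only on the interest rate model.

\begin{theorem}\label{final}
Fix an interest rate model and a nonempty compact set $A\subset\R^{k}$.
\begin{enumerate}
\item[(i)] If $q<\infty$, then in every market built on this model, for every set $\Delta$ of $n$ dates and all $x\in\R$, $y>0$,
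\[
V(q^{n}y)\leq V^{\Delta}(y)\leq V(y).
\]
\item[(ii)] If $q=1$ or $A$ is convex, then $\hat V(y)=V^{\Delta}(y)=V(y)$ in every such market, for all $\Delta$, $x$ and $y$.
\item[(iii)] Suppose that $1<q\leq\infty$ and $A$ is not convex. Let $n\geq1$ and $1\leq\kappa<q^{n}$. Then there are a market built on this model, with $\mu=0$, a set $\Delta$ of $n$ dates, and $x\in\R$, $y>0$, such that
\[
\hat V(y)\leq V^{\Delta}(y)<V(\kappa y)\leq V(y).
\]
\end{enumerate}
Thus $\hat V=V$ in all markets built on the model if and only if $B_{T}$ is deterministic or $A$ is convex. In the remaining case no finite $\kappa$ satisfies $V(\kappa y)\leq\hat V(y)$ for all markets, $x$ and $y$.
\end{theorem}

\begin{proof}[Proof of (i) and (ii)]
Let $d_{*}=\operatorname{ess\,inf}D$, so that $d_{*}\leq D\leq qd_{*}$. Let $\mathcal Z_{j}$ be the set of all $z$ for which these inequalities hold almost surely when the factor starts at $(t_{j},z)$. Then $Z_{0}\in\mathcal Z_{0}$. By the Markov property, a factor started in $\mathcal Z_{j}$ lies in $\mathcal Z_{j+1}$ at time $t_{j+1}$ almost surely. We claim that
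\begin{equation}\label{claim}
w_{j}(x,z,m)\geq q^{-(n+1-j)}w(t_{j},x,z,m),\qquad z\in\mathcal Z_{j}.
\end{equation}
For $j=n+1$ this is an equality. If it holds for $j+1$, then for $z\in\mathcal Z_{j}$
\[
\tilde w_{j}(\xi,m)\geq q^{-(n-j)}\inf_{\pi}\E_{t_{j},\xi}\,w(t_{j+1},\xi^{\pi}_{t_{j+1}},m)\geq q^{-(n-j)}w(t_{j},\xi,m).
\]
The last step is ordinary dynamic programming for fixed $m$: continue $\pi$ by $\varepsilon$-optimal controls, selected as in Lemma \ref{recursion}. Now (\ref{rec}) and Lemma \ref{envelope} give (\ref{claim}) for $j$.

In particular $\tilde w_{0}\geq q^{-n}w(0,\cdot)$ at the initial state. Taking conjugates, we get
\[
U(y)\leq U^{\Delta}(y)\leq q^{-n}U(q^{n}y),
\]
and division by $-y$ proves (i).

If $A$ is convex, then $\E\,\ell(m-g(\xi^{\pi}_{T}))$ is jointly convex in $(m,\pi)$ on a convex set. So $\co w=w$, and the same induction works with $1$ in place of $q$, for all $z$. Together with (i) and Lemma \ref{limit}, this proves (ii).
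\end{proof}

\begin{remark}
If $A$ is convex, or if $B$ is an ordinary bank account whose short rate is a function of time only, the argument applies at every initial time and state. Then $U$ itself is the unique viscosity solution of (\ref{isaacs}).
\end{remark}

The idea behind (iii) is to produce an expected loss which is roughly proportional to
\[
(\min(md_{1},md_{2})-x)^{+},
\]
where $d_{1}<d_{2}$ are two possible values of $D$. This function is convex in $x$, so fair lotteries are useless to an investor with a fixed target. It is not convex in $m$. An investor who observes $Y$ can alternately spread $m$, by an observation, and $x$, by a lottery. Each round multiplies her expected loss by about $d_{1}/d_{2}$. The pattern is that of the staircase laminates which Conti, Faraco and Maggi \cite{CFM} used to disprove $L^{1}$ estimates.

\begin{proof}[Proof of (iii)]
\emph{Step 1. Normalization of $A$.} Since $A$ is closed and not convex, it contains two points $a_{0}\neq a_{1}$ such that the open segment between them misses $A$. Choose an invertible matrix $\Gamma$ with $\Gamma e_{1}=a_{1}-a_{0}$, and write $\pi=a_{0}+\Gamma\pi'$. A market $(S',L')$ for the set $\Gamma^{-1}(A-a_{0})$ gives the same net terminal wealth as the market
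\[
S=(\Gamma^{\top})^{-1}S',\qquad L=L'+a_{0}\cdot(S_{T}-S_{0})
\]
for $A$. Our final $S'$ will have zero drift and a bounded Lipschitz volatility, so $S$ can be appended to the factor. We may therefore assume that $a_{0}=0$ and $a_{1}=e_{1}$.

Now $\pi^{1}(\pi^{1}-1)\geq0$ at all points of $A$ on the first axis. By compactness,
\begin{equation}\label{gap}
\delta_{\lambda}:=-\min_{\pi\in A}\Bigl\{\pi^{1}(\pi^{1}-1)+\lambda^{2}\sum_{i\geq2}(\pi^{i})^{2}\Bigr\}\downarrow0\qquad\text{as }\lambda\to\infty.
\end{equation}

\emph{Step 2. The market.} We first use discontinuous data, as Remark \ref{general} allows, and smooth them in Step 6.

The support of $D$ contains two positive numbers whose ratio exceeds $\kappa^{1/n}$. Taking short intervals around them, we find $0<d_{0}<d_{1}<d_{2}<d_{3}$ such that the events
\[
E_{1}=\{d_{0}\leq D\leq d_{1}\},\qquad E_{2}=\{d_{2}\leq D\leq d_{3}\}
\]
have positive probability and $(d_{0}/d_{3})(d_{2}/d_{1})^{n+1}>\kappa$. The martingales
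\[
\alpha_{i}(s)=\E[D^{-2}\one_{E_{i}}\,|\,\F_{s}],\qquad i=1,2,
\]
are bounded, continuous and positive at $s=0$. So there is a small $t_{*}\in(0,T)$ with
\begin{equation}\label{choice}
\frac{d_{0}}{d_{3}}\left(\frac{d_{2}}{d_{1}}\right)^{n+1}\frac{\E[\alpha_{2}(t_{*})\one_{\{\alpha_{1}(t_{*})>0\}}]}{\alpha_{2}(0)}>\kappa.
\end{equation}

The remaining parameters are a large $N$, a large $\lambda$ and a small $\varepsilon$, chosen in this order. Put
\[
x_{j}=-N^{2j}\quad(0\leq j\leq n+1),\qquad m_{0}=0,\qquad m_{j}=N^{2j-1}\quad(1\leq j\leq n+1),
\]
\[
K=d_{3}m_{n+1}-x_{n+1},\qquad M=x_{n}-x_{n+1}.
\]
The initial wealth is $x=x_{0}=-1$. Let $s_{j}=jt_{*}/(n+2)$ for $0\leq j\leq n+2$, let $s_{n+3}=T$, and let $\Delta=\{s_{1},\dots,s_{n}\}$.

Append Brownian motions $\tilde W^{1},\dots,\tilde W^{k}$, independent of the interest rate model. For $1\leq j\leq n+3$ take a nonzero smooth function $\varphi_{j}$ supported in $(s_{j-1},s_{j})$, and append the factor $\tilde Z^{j}_{s}=\int_{0}^{s}\varphi_{j}\,d\tilde W^{1}$.

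For $j\leq n+2$ let the \emph{lottery} $\theta_{j}$ be a two-valued function of $\tilde Z^{j}_{T}$ with mean zero. For $j\leq n+1$ it is either \emph{won}, with value $d_{1}m_{j}-x_{j-1}$, or \emph{lost}, with value $x_{j}-x_{j-1}$. Thus it is lost with probability
\[
p_{j}=\frac{d_{1}m_{j}-x_{j-1}}{d_{1}m_{j}-x_{j}}.
\]
The last lottery is $\theta_{n+2}=\pm K$. Let $F$ be an event of probability $\varepsilon$ determined by $\tilde Z^{n+3}_{T}$. The assets are
\[
S^{1}_{s}=\E[\theta_{1}+\dots+\theta_{n+2}\,|\,\F_{s}]=\int_{0}^{s}\gamma_{u}\,d\tilde W^{1}_{u},\qquad S^{i}_{s}=\lambda\int_{0}^{s}\gamma_{u}\,d\tilde W^{i}_{u}\quad(i\geq2).
\]
Holding $e_{1}$ on $(s_{j-1},s_{j}]$ yields $\theta_{j}$, and we call this buying the $j$-th lottery. All prices are constant after $t_{*}$. By (\ref{gap}) we can fix $\lambda$ so that
\begin{equation}\label{lambda}
\delta_{\lambda}\,\E(S^{1}_{T})^{2}\leq K^{-2}.
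\end{equation}

Let $R$ be the event that all of $\theta_{1},\dots,\theta_{n+1}$ are lost. The discounted liability is
\begin{equation}\label{liability}
L=\begin{cases}
-K&\text{on }R^{c}\cap\{\theta_{n+2}=-K\}\cap E_{1},\\
0&\text{on }R^{c}\cap\{\theta_{n+2}=K\}\cap E_{2},\\
0&\text{on }R\cap F\cap E_{2},\\
-2K-m_{n+1}D&\text{elsewhere}.
\end{cases}
\end{equation}
Let $E$ be the union of the first three events.

\emph{Step 3. The investor who observes $Y$.} Suppose that at time $s_{j}$, $0\leq j\leq n$, she has bought and lost the first $j$ lotteries. Her discounted wealth is then $x_{j}$. She either stops trading for good or buys the next lottery, by a rule given below. After a win she buys $\theta_{n+2}$ and nothing else. After losing $\theta_{n+1}$ she does not trade.

There are three kinds of outcome. We attach a target $m$ to each and estimate the shortfall $mD+L-X_{T}$ in (\ref{discounted}). Outside $E$ it is nonpositive, because in all cases $m\leq m_{n+1}$ and $|X_{T}|\leq2K$.
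\begin{enumerate}
\item[(a)] She stops at $s_{j}$. Then $X_{T}=x_{j}$, and we take $m=x_{j}/d_{2}<0$. On the first event in (\ref{liability}) the shortfall is at most $-K-x_{j}\leq0$. On the second and third it equals $x_{j}(D/d_{2}-1)\leq0$.
\item[(b)] She wins $\theta_{j}$. Then $R$ does not occur, $X_{T}=d_{1}m_{j}+\theta_{n+2}$, and we take $m=m_{j}$. On the first event the shortfall is $m_{j}(D-d_{1})\leq0$. On the second it is at most $d_{3}m_{j}-K\leq0$.
\item[(c)] She loses $\theta_{n+1}$. Then $R$ occurs, $X_{T}=x_{n+1}$, and we take $m=m_{n+1}$. The shortfall is at most $K$ on $F\cap E_{2}$, and it is nonpositive elsewhere.
\end{enumerate}

For $0\leq j\leq n$ define
\[
\nu_{j}=\frac{m_{j}-x_{j}/d_{2}}{m_{j+1}-x_{j}/d_{2}}\in(0,1),\qquad c_{j}=\nu_{j}p_{j+1}c_{j+1},\qquad\text{with }c_{n+1}=\frac{\varepsilon K^{2}}{4}.
\]
At time $s_{j}$ the investor compares the two numbers
\begin{equation}\label{compare}
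m_{j+1}Y_{s_{j}}-p_{j+1}c_{j+1}\alpha_{2}(s_{j})\qquad\text{and}\qquad\frac{x_{j}}{d_{2}}Y_{s_{j}}.
\end{equation}
She buys $\theta_{j+1}$ if the first is larger, and otherwise she stops. This is a $\Delta$-strategy.

Fix any $Y$ and let $\Pi=Y_{T}B_{T}(X_{T}-L)+Y_{T}^{2}$. We claim that, on the event that she has bought and lost the first $j$ lotteries,
\begin{equation}\label{guarantee}
\E[\Pi\,|\,\F_{s_{j}}]\geq m_{j}Y_{s_{j}}-c_{j}\alpha_{2}(s_{j}).
\end{equation}
For $j=n+1$ this follows from (c) and (\ref{fenchel}). Assume it for $j+1$.

If she stops, then by (a) and (\ref{fenchel}) the left side of (\ref{guarantee}) is at least the second number in (\ref{compare}). If she buys, then by (b) and the induction hypothesis
\[
\E[\Pi\,|\,\F_{s_{j+1}}]\geq m_{j+1}Y_{s_{j+1}}-c_{j+1}\alpha_{2}(s_{j+1})\one_{\{\theta_{j+1}\text{ is lost}\}}.
\]
The lottery is independent of the past and of the interest rate. So in this case the left side of (\ref{guarantee}) is at least the first number in (\ref{compare}). The larger of the two numbers is at least their average with weights $\nu_{j}$ and $1-\nu_{j}$, which is the right side of (\ref{guarantee}). This proves the claim.

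Taking $j=0$, we get
\begin{equation}\label{informed}
U^{\Delta}(y)\geq-c_{0}\alpha_{2}(0)\qquad\text{for all }y\geq0.
\end{equation}
As $N\to\infty$ we have $\nu_{j}\sim1/(d_{2}N)$, $p_{j}\sim d_{1}/N$ and $K\sim M\sim N^{2n+2}$. Hence the ratio $4c_{0}/\varepsilon$, which does not depend on $\varepsilon$ or $\lambda$, satisfies
\begin{equation}\label{asymptotic}
\frac{4c_{0}}{\varepsilon}\sim\left(\frac{d_{1}}{d_{2}}\right)^{n+1}M.
\end{equation}

\emph{Step 4. The investor who does not observe $Y$.} We bound $w_{E}(0)$ from below. Fix an admissible $\pi$ and write $X=X^{\pi}$. Put
\[
G=X_{T}^{-}\quad\text{on }R,\qquad G=\min\{X_{T}^{-},(X_{T}-\theta_{n+2})^{-}\}\quad\text{on }R^{c}.
\]
Then $G=(L-X_{T})^{+}$ on $E$, and $G$ is $\F_{t_{*}}$-measurable. Therefore
\begin{equation}\label{weights}
4\,\E[\one_{E}D^{-2}\ell(L-X_{T})]\geq\E\left[(\alpha_{1}\wedge\alpha_{2})(t_{*})\one_{R^{c}}G^{2}+\varepsilon\alpha_{2}(t_{*})\one_{R}G^{2}\right].
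\end{equation}

Let $\mathcal H$ be generated by the Brownian motion of the interest rate model up to time $t_{*}$, and let $\E'=\E[\,\cdot\,|\,\mathcal H]$. The variables $\alpha_{i}(t_{*})$ are $\mathcal H$-measurable. The processes $X$ and $S$ remain square integrable martingales in the filtration $(\F_{s}\vee\mathcal H)$, which we use in this step.

The non-convexity of $A$ enters through the inequality
\[
d\langle X,X-S^{1}\rangle=\Bigl\{\pi^{1}(\pi^{1}-1)+\lambda^{2}\sum_{i\geq2}(\pi^{i})^{2}\Bigr\}d\langle S^{1}\rangle\geq-\delta_{\lambda}\,d\langle S^{1}\rangle.
\]
By Tanaka's formula and integration by parts, for each $j$ and each constant $c$,
\begin{equation}\label{product}
X_{s}^{-}\,\bigl(X_{s}-(S^{1}_{s}-S^{1}_{s_{j}})-c\bigr)^{-}+\delta_{\lambda}\langle S^{1}\rangle_{s},\quad s\geq s_{j},\quad\text{is a submartingale}.
\end{equation}
Indeed, the local time terms are nondecreasing, and the last summand compensates the covariation term. By (\ref{lambda}) and independence, $\delta_{\lambda}\E'\langle S^{1}\rangle_{T}\leq K^{-2}$.

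Put
\[
J=X^{-}_{s_{n+1}},\qquad\tau=\bigl(\E'[\one_{R^{c}}J^{2}]\bigr)^{1/2},\qquad\rho=\bigl(\E'[\one_{R^{c}}G^{2}]\bigr)^{1/2}.
\]
First apply (\ref{product}) on $[s_{n},s_{n+1}]$ with $c=M$. At $s_{n}$ the product is at least $MX^{-}_{s_{n}}$, and $\E'X^{-}_{s_{n}}\geq1$ by Jensen's inequality. At $s_{n+1}$ the product equals $J^{2}$ on $R$, where $\theta_{n+1}=-M$. On $R^{c}$ it is at most $J(J+K)$, because $\theta_{n+1}+M\leq K$. Jensen's inequality also gives $\E'[\one_{R}J^{2}]\leq\E'[\one_{R}G^{2}]$. Hence
\[
M\leq\E'[\one_{R}G^{2}]+\tau^{2}+K\tau+K^{-2}.
\]

Next apply (\ref{product}) on $[s_{n+1},s_{n+2}]$ with $c=0$, on the event $R^{c}$. The product starts at $J^{2}$. At the end it equals $G(G+K)$, since $|\theta_{n+2}|=K$. Hence
\[
\tau^{2}\leq\rho^{2}+K\rho+K^{-2}.
\]

Together these give $\E'[\one_{R}G^{2}]\geq M-\phi(\rho)$. Here $\phi$ is a continuous function which depends only on $K$, and $\phi(0)=1+2K^{-2}\leq3$. Inserting this into (\ref{weights}), we obtain a bound which does not involve $\pi$:
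\[
\frac{4w_{E}(0)}{\varepsilon}\geq\E\inf_{r\geq0}\left\{\frac{(\alpha_{1}\wedge\alpha_{2})(t_{*})}{\varepsilon}\,r^{2}+\alpha_{2}(t_{*})(M-\phi(r))^{+}\right\}.
\]
By Fatou's lemma,
\begin{equation}\label{uninformed}
\liminf_{\varepsilon\to0}\frac{4w_{E}(0)}{\varepsilon}\geq(M-3)\,\E[\alpha_{2}(t_{*})\one_{\{\alpha_{1}(t_{*})>0\}}].
\end{equation}

\emph{Step 5. Comparison.} On $E$ we have $d_{0}\leq D\leq d_{3}$. So, by Lemma \ref{envelope},
\[
\co w(0)\geq\co w_{E}(0)\geq\frac{d_{0}}{d_{3}}\,w_{E}(0),
\]
where the argument is the target $m=0$. By (\ref{choice}), (\ref{asymptotic}) and (\ref{uninformed}), we can fix $N$, then $\lambda$, and then $\varepsilon$, so that
\[
\co w(0)>\kappa c_{0}\alpha_{2}(0).
\]
Formula (\ref{dual}) gives $\co w(0)=\sup_{y\geq0}(-U(y))$, and $U(0)=0$. Hence there is $y>0$ with $U(\kappa y)<-\kappa c_{0}\alpha_{2}(0)$. By (\ref{informed}),
\begin{equation}\label{strict}
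U(\kappa y)<\kappa\,U^{\Delta}(y),\qquad\text{that is,}\qquad V^{\Delta}(y)<V(\kappa y).
\end{equation}

\emph{Step 6. Smoothing.} Keep all parameters and $y$ fixed. Replace each $\theta_{j}$ by $f_{j}(\tilde Z^{j}_{T})$, where $f_{j}$ is smooth with compact support and $f_{j}(\tilde Z^{j}_{T})$ is close to $\theta_{j}$ in $L^{4}$. Then
\[
\gamma_{s}=\sum_{j=1}^{n+2}\varphi_{j}(s)\,\E\Bigl[f_{j}'\Bigl(z+\int_{s}^{T}\varphi_{j}\,d\tilde W^{1}\Bigr)\Bigr]\Big|_{z=\tilde Z^{j}_{s}}
\]
is a bounded Lipschitz function of time and the factors. The liability (\ref{liability}) is a Borel function of the terminal factors and belongs to $L^{4}$. Replace it by a smooth compactly supported function of them which is close in $L^{4}$. The new market satisfies the assumptions of Section \ref{sec:model}.

The set $A$ is bounded and $B_{T}\in L^{4}$. By the Burkholder-Davis-Gundy and H\"older inequalities, the change of the net terminal wealth can be made arbitrarily small in $L^{2}$, uniformly in $\pi$. By Lemma \ref{estimates}(a), the strict inequality (\ref{strict}) is preserved. Finally, $\hat V\leq V^{\Delta}$ by Lemma \ref{limit}. This proves (iii).

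The last statements of the theorem follow from (ii) and (iii), since $q^{n}\to\infty$ when $q>1$.
\end{proof}

\section{Example - Vasicek model}\label{sec:vasicek}

Let the short rate satisfy
\[
dr_{s}=(\bar\theta-\alpha r_{s})ds+\bar\sigma\,dW_{s},\qquad\alpha>0.
\]
With a constant market price of interest rate risk, the zero-coupon bond maturing at $T$ has the price
\[
P_{s}=\exp\{-C_{0}(s)-C_{1}(s)r_{s}\},\qquad C_{1}(s)=\frac{1}{\alpha}\left(1-e^{-\alpha(T-s)}\right),
\]
where $C_{0}$ is smooth and $C_{0}(T)=0$. The unconstrained problem in this model, with one Brownian motion and no liability, was solved explicitly in \cite{TZ2}. Under non-convex constraints, the validity of the method depends on where the investor keeps the rest of her wealth.

\begin{theorem}
Let $A\subset\R^{k}$ be compact and not convex, for instance $A=\{0,1\}$.
\begin{enumerate}
\item[(i)] Let $B$ be the bank account and $\bar\sigma=0$. Then $\hat V(y)=V(y)$ in every market built on this model.
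\item[(ii)] Let $B$ be the bank account and $\bar\sigma\neq0$. Then for every $\kappa\geq1$ there are a market built on this model, a single date $t_{1}$, and $x\in\R$, $y>0$, such that
\[
\hat V(y)\leq V^{\{t_{1}\}}(y)<V(\kappa y).
\]
\item[(iii)] Let the rest of the wealth be kept, without constraint, in the bond, so that $B_{s}=P_{s}$. Then $\hat V(y)=V(y)$ in every market built on this model, for every $\bar\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
In all three cases $Z=(\log B,r)$ has an affine drift and a deterministic volatility, both smooth in time. So it is an interest rate model in the sense of Section \ref{sec:model}. For the bank account, $\log B_{T}$ is Gaussian with variance $\bar\sigma^{2}\int_{0}^{T}C_{1}^{2}(s)ds$. Thus $q=1$ in case (i) and $q=\infty$ in case (ii). In case (iii) we have $B_{T}=1$, so $q=1$. It remains to apply Theorem \ref{final}, with $n=1$ in case (ii).
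\end{proof}

\end{document}
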